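# On the Worst Case of the Under-Relaxed Generalized Proximal Point Algorithm: A Sharp Comparison with the Absolute Value

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized proximal point algorithm (GPPA) with relaxation parameters in $(0,1]$ averages each iterate with its proximal point. Xian and Guo recently bounded its objective gap on convex problems, for bounded proximal parameters. We determine how far such bounds can be improved. Consider any estimate between nonnegative combinations of the objective gap, Moreau envelope gaps and the squared distance to the solution set. For arbitrary proximal parameters, if the estimate holds for the single function $|x|$, then it holds within a factor $2$ for every closed convex function that has a minimizer. An example on the real line shows that $2$ is the best constant. This determines the worst-case gap of every such parameter sequence within a factor $2$. For bounded proximal parameters, we also find the best possible sublinear bound in terms of the data used by Xian and Guo, and the best uniform exponent under the Polyak–Łojasiewicz inequality.

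**Keywords.** Generalized proximal point algorithm, Worst-case analysis, Lower bound, Moreau envelope, Polyak–Łojasiewicz inequality.

## 1. Introduction

This paper is concerned with the minimization problem

$$\min_{x\in\mathbb R^n} f(x) \tag{1.1}$$

for a proper, closed, convex function $f$. Its solution set $S$ is assumed nonempty, and its optimal value is written $f^*$. The proximal point algorithm (PPA) of Martinet [11] and Rockafellar [13] repeats the step

$$x_{k+1}=\operatorname{prox}_{\lambda_k,f}(x_k):=\arg\min_{z}\Big\{f(z)+\frac1{2\lambda_k}\|z-x_k\|^2\Big\}. \tag{1.2}$$

Güler [8] proved that $f(x_N)-f^*\le \operatorname{dist}^2(x_0,S)/(2\sum_{k<N}\lambda_k)$. Taylor, Hendrickx and Glineur [15] halved this bound and showed that a multiple of $|x|$ attains the result. Linear rates under several regularity conditions are given in [9], and the sharp factor under the Polyak–Łojasiewicz inequality appears in [2, 4].

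Adding a relaxation step [5, 6] gives the generalized proximal point algorithm (GPPA)

$$x_{k+1}=(1-\gamma_k)x_k+\gamma_k\operatorname{prox}_{\lambda_k,f}(x_k). \tag{1.3}$$

Throughout, $x_0\in\operatorname{dom}f$, $\lambda_k>0$ and $\gamma_k\in(0,1]$. We call $\{(\lambda_k,\gamma_k)\}$ a *schedule*, and put $h_k=\lambda_k\gamma_k$ and $T_k=\sum_{j<k}h_j$.

Sharp linear factors for the distance are known for monotone operators whose inverse is Lipschitz continuous at $0$ [7, 14]. For a fixed proximal parameter and several families of relaxation parameters, Wang et al. [16] and Liu and Hu [10] found the exact worst objective gap at the last proximal point; see also [3]. Their extremal functions are again multiples of $|x|$. Xian and Guo [17] let both parameters vary and measure the gap at the relaxed iterate itself. If $\lambda_k\le\tilde\lambda$, $f(x_0)-f^*\le\Delta$ and $\operatorname{dist}(x_0,S)\le D$, their Theorem 3.1 gives

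$$f(x_N)-f^*\le\frac{\tilde\lambda\Delta+D^2/2}{\tilde\lambda+T_N}. \tag{1.4}$$

They use (1.4) to bound the time needed to reach a sublevel set, on which they then prove linear convergence.

Our aim is to find the limits of such estimates. The main result is a comparison principle valid for every schedule, bounded or not. An estimate between the error measures of Definition 2.1 that holds for $|x|$ holds for every problem (1.1) within a factor $2$ (Theorem 3.2). The worst-case gap is therefore determined, within this factor, by a scalar recursion (Theorem 3.3).

The results of [10, 15, 16] might suggest that the factor could be removed. It cannot even be reduced: in $N$ steps, a piecewise linear function of one variable can be worse by almost $2N/(N+1)$ (Theorem 3.4). The same method gives the best possible bound in terms of $(\Delta,D,\tilde\lambda,T_N)$, and the best linear exponent in terms of $\tilde\lambda$ and the Polyak–Łojasiewicz constant.

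Section 2 introduces a linear functional that relates a convex function to $|x|$. Section 3 contains the bounds and the matching examples. Section 4 summarizes them and states what remains open.

## 2. Preliminaries

We write $r_+=\max\{r,0\}$, and we subtract a constant from $f$ so that $f^*=0$ in all proofs. For $t>0$, let $J_tx=\operatorname{prox}_{t,f}(x)$ and let

$$f_t(x)=f(J_tx)+\frac1{2t}\|x-J_tx\|^2$$

be the Moreau envelope. Put $J_0x=x$ and $f_0=f$. On $[0,\infty)$, the envelopes of the absolute value are the Huber functions

$$H_0(\tau)=\tau,\qquad H_t(\tau)=\frac{\tau^2-(\tau-t)_+^2}{2t},\qquad H_t'(\tau)=\min\{\tau/t,1\}.$$

**Definition 2.1.** An *error measure* is an expression

$$\mathcal E(x)=\alpha\operatorname{dist}^2(x,S)+\sum_{i=1}^m\eta_i\big(f_{t_i}(x)-f^*\big),$$

where $\alpha,\eta_i,t_i\ge0$ do not depend on $f$. Its *symbol* is $\Psi(\tau)=\alpha\tau^2+\sum_i\eta_iH_{t_i}(\tau)$, which is its value at $\tau\ge0$ when $f=|\cdot|$. The set of all symbols is denoted by $\mathcal K$.

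A nonnegative concave function on $[0,\infty)$ is nondecreasing. Hence $\mathcal K$ consists exactly of the functions with $\Psi(0)=0$ whose derivative is continuous, piecewise linear, concave and nonnegative. Here and below, "piecewise" refers to finitely many pieces. Every symbol is convex and nondecreasing.

**Definition 2.2.** Let $\mu_p,\nu>0$. The function $f$ satisfies the *Polyak–Łojasiewicz inequality* on the sublevel set $[f\le f^*+\nu]$ if every $x$ in this set obeys

$$\mu_p\,(f(x)-f^*)\le\operatorname{dist}^2(0,\partial f(x)). \tag{PL}$$

For $x\in\operatorname{dom}f$, define

$$P_x(t)=f(J_tx)-f^*,\qquad a_x(t)=\|x-J_tx\|^2/t^2 .$$

The following facts are classical. We include a proof for convenience.

**Lemma 2.3.** *The functions $P_x$ and $a_x$ are nonincreasing and locally Lipschitz on $(0,\infty)$. As $t\downarrow0$, we have $P_x(t)\to P_x(0)$ and $ta_x(t)\to0$. Moreover,*

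$$\int_0^tP_x=t\,(f_t(x)-f^*)=tP_x(t)+\frac{t^2}2a_x(t),\qquad \int_0^\infty P_x=\frac12\operatorname{dist}^2(x,S). \tag{2.1}$$

*Proof.* Let $g_t=(x-J_tx)/t\in\partial f(J_tx)$. Monotonicity of $\partial f$ and the Cauchy–Schwarz inequality give

$$(\|g_s\|-\|g_t\|)(t\|g_t\|-s\|g_s\|)\ge0,$$

so $a_x$ is nonincreasing. Since $J_tx=J_s(x-(t-s)g_t)$ and $J_s$ is nonexpansive, $\|J_sx-J_tx\|\le|t-s|\,\|g_t\|$. Also $|P_x(s)-P_x(t)|\le\max\{\|g_s\|,\|g_t\|\}\|J_sx-J_tx\|$. This proves the Lipschitz assertions.

The function $G(t)=tf_t(x)=\min_z\{tf(z)+\frac12\|z-x\|^2\}$ is concave, with supergradient $P_x(t)$ at $t$. Thus $G'=P_x$ is nonincreasing, and $0\le G(t)\le tf(x)$ gives the first part of (2.1). It also gives $J_tx\to x$ as $t\downarrow0$. The two limits at $0$ then follow from closedness of $f$ and from $P_x(t)+ta_x(t)/2\le f(x)$.

Finally, $G\le\frac12\operatorname{dist}^2(x,S)$. So as $t\to\infty$ the points $J_tx$ stay bounded and their cluster points lie in $S$. This gives $G(t)\to\frac12\operatorname{dist}^2(x,S)$. □

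Let $\mathcal P$ be the vector space of continuous functions $\Psi$ on $[0,\infty)$ that vanish at $0$ and are piecewise polynomial of degree at most two. For $x\in\operatorname{dom}f$, define a linear functional on $\mathcal P$ by

$$V_x(\Psi)=\int_0^\infty\Psi'(\tau)\,\big(-P_x'(\tau)\big)\,d\tau .$$

This construction is in the spirit of the spectral representations of one-homogeneous functionals in [1], but it needs no homogeneity. By Lemma 2.3 and Fubini's theorem, the integral converges absolutely and

$$V_x(\tau^2)=\operatorname{dist}^2(x,S),\qquad V_x(H_t)=f_t(x)-f^*,\qquad V_x\big((\tau-t)_+\big)=P_x(t). \tag{2.2}$$

Since $\min\{\tau,t\}^2=2tH_t(\tau)-2t(\tau-t)_+$, we also have

$$V_x\big(\min\{\tau,t\}^2\big)=\|x-J_tx\|^2. \tag{2.3}$$

In particular, an error measure with symbol $\Psi$ equals $V_x(\Psi)$.

**Lemma 2.4.** *Let $R\in\mathcal P$. Then $V_x(R)\ge0$ in each of the following cases:*

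(i) *$R$ is nondecreasing;*

(ii) *for some $r>0$, $R(r)=0$, $R(\tau)/\tau^2$ is nonincreasing on $(0,r]$, and $R$ is nondecreasing on $[r,\infty)$.*

*Proof.* Since $-P_x'\ge0$, case (i) is immediate, and in case (ii) the integral over $[r,\infty)$ is nonnegative. Differentiating (2.1) gives $-P_x'=a_x+\tau a_x'/2$ almost everywhere. Integration by parts then yields

$$\int_\varepsilon^rR'\,(-P_x')\,d\tau=-R(\varepsilon)a_x(\varepsilon)+\int_\varepsilon^r\frac{\tau^3}2\Big(\frac{R}{\tau^2}\Big)'a_x'\,d\tau .$$

The last integrand is nonnegative. The first term tends to $0$ with $\varepsilon$, because $R(\varepsilon)=O(\varepsilon)$. □

## 3. Worst-Case Convergence Rate of the Generalized Proximal Point Algorithm

For $0<h\le\lambda$ and $\tau\ge0$, put

$$\phi_{\lambda,h}(\tau)=\tau-h\min\{\tau/\lambda,1\}=\max\{(1-h/\lambda)\tau,\ \tau-h\}.$$

This is one step of (1.3) for $f=|\cdot|$, with $\gamma=h/\lambda$. The iterates for $|\cdot|$ started at $\tau\ge0$ are therefore

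$$\Phi_0(\tau)=\tau,\qquad \Phi_{k+1}(\tau)=\max\{(1-\gamma_k)\Phi_k(\tau),\ \Phi_k(\tau)-h_k\}. \tag{3.1}$$

Each $\Phi_k$ is convex and piecewise linear, and $0\le\Phi_k(\tau)\le\tau$. We first compare one step for a general $f$ with one step for $|\cdot|$.

**Lemma 3.1** (One-step comparison)**.** *Let $x\in\operatorname{dom}f$, $\lambda>0$, $\gamma\in(0,1]$, $h=\lambda\gamma$ and $x^+=(1-\gamma)x+\gamma J_\lambda x$. Then, for all $\Psi\in\mathcal K$ and $\Lambda\ge\lambda$,*

$$V_{x^+}(\Psi)\le V_x(\Psi\circ\phi_{\Lambda,h}). \tag{3.2}$$

*Proof.* Suppose first that $\Lambda=\lambda$, and write $\phi=\phi_{\lambda,h}$ and $p=J_\lambda x$. By linearity, it suffices to treat $\Psi=H_t$ and $\Psi=\tau^2$.

(i) Let $\Psi=H_t$ with $t\le\lambda-h$. Write $t=(1-\gamma)s$ with $0\le s\le\lambda$. Comparing derivatives gives

$$H_t\circ\phi=(1-\gamma)H_s+\gamma(\tau-\lambda)_+ . \tag{3.3}$$

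By (2.2), we must show that $f_t(x^+)\le(1-\gamma)f_s(x)+\gamma f(p)$. For $t=0$, take $s=0$ and use convexity. For $t>0$, take $z=(1-\gamma)J_sx+\gamma p$, which gives

$$f_t(x^+)\le f(z)+\frac{\|x^+-z\|^2}{2t}\le(1-\gamma)\Big(f(J_sx)+\frac{\|x-J_sx\|^2}{2s}\Big)+\gamma f(p).$$

(ii) For the remaining cases, put

$$M(\tau)=\tau^2-\phi(\tau)^2=\gamma(2-\gamma)\min\{\tau,\lambda\}^2+2h(\tau-\lambda)_+ .$$

For $z\in\operatorname{dom}f$, the inclusion $(x-p)/\lambda\in\partial f(p)$ together with (2.2) and (2.3) gives

$$\begin{aligned}\|x^+-z\|^2&=\|x-z\|^2-\gamma(2-\gamma)\|x-p\|^2-2\gamma\langle x-p,p-z\rangle\\&\le\|x-z\|^2+2hf(z)-V_x(M).\end{aligned} \tag{3.4}$$

Taking $z$ to be the projection of $x$ onto $S$ proves (3.2) for $\Psi=\tau^2$.

If $t>\lambda-h$, let $s=t+h$. Then $(\phi(\tau)-t)_+=(\tau-s)_+$, so $2tH_t\circ\phi=2sH_s-M$. Taking $z=J_sx$ in (3.4), we obtain

$$2tf_t(x^+)\le2tf(z)+\|x^+-z\|^2\le2sf_s(x)-V_x(M)=2tV_x(H_t\circ\phi).$$

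(iii) Now let $\Lambda>\lambda$. The function $R=\Psi\circ\phi_{\Lambda,h}-\Psi\circ\phi_{\lambda,h}$ vanishes on $[\Lambda,\infty)$. For $0<\tau\le\Lambda$,

$$\frac{R(\tau)}{\tau^2}=\int_{1-h/\max\{\tau,\lambda\}}^{1-h/\Lambda}\frac{\Psi'(c\tau)}{\tau}\,dc .$$

The integrand is nonnegative and nonincreasing in $\tau$, because $\Psi'$ is nonnegative and concave. The interval of integration shrinks as $\tau$ grows. Lemma 2.4(ii) gives $V_x(R)\ge0$, and (3.2) follows. □

The function $\Psi\circ\phi$ usually has a kink and so lies outside $\mathcal K$. Hence Lemma 3.1 cannot simply be iterated. The next proof returns to $\mathcal K$ after every step, and loses only a factor $2$ over the whole run.

**Theorem 3.2** (Comparison principle)**.** *Fix a schedule with $\lambda_k>0$ and $\gamma_k\in(0,1]$, an integer $N\ge1$, and error measures $\mathcal E$ and $\mathcal F$. Suppose that $\mathcal E(x_N)\le\mathcal F(x_0)$ for $f=|\cdot|$ on $\mathbb R$ and every starting point. Then, for every proper closed convex $f$ with $S\neq\emptyset$ and every $x_0\in\operatorname{dom}f$,*

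$$\mathcal E(x_N)\le2\,\mathcal F(x_0).$$

*Proof.* Let $\Psi$ and $Q$ be the symbols of $\mathcal E$ and $\mathcal F$. The hypothesis says that $\Psi\circ\Phi_N\le Q$.

Define finite sets $\mathcal L_k$ of affine functions as follows. The set $\mathcal L_0$ contains only the identity. For each $L\in\mathcal L_k$, the set $\mathcal L_{k+1}$ contains $L-h_k$ and, if $\gamma_k<1$, also $(1-\gamma_k)L$. By (3.1), every $L\in\mathcal L_k$ has slope $L'>0$ and satisfies $L(0)\le0$ and $L\le\Phi_k$ on $[0,\infty)$. For $\tau\ge0$, set

$$u_k(\tau)=\min_{L\in\mathcal L_k}\frac{2Q'(L^{-1}(\tau))}{L'},\qquad U_k(\tau)=\int_0^\tau u_k .$$

A finite minimum of nonnegative, concave, piecewise linear functions has the same properties. Thus $U_k\in\mathcal K$, and $U_0=2Q$. By the construction of $\mathcal L_{k+1}$,

$$(1-\gamma_k)\,u_{k+1}\big((1-\gamma_k)\tau\big)\le u_k(\tau)\quad(\tau\ge0),\qquad u_{k+1}(\tau-h_k)\le u_k(\tau)\quad(\tau\ge h_k).$$

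These inequalities show that $U_k-U_{k+1}\circ\phi_{\lambda_k,h_k}$ is nondecreasing. Lemmas 3.1 and 2.4(i) now give $V_{x_{k+1}}(U_{k+1})\le V_{x_k}(U_k)$, and therefore

$$V_{x_N}(U_N)\le2V_{x_0}(Q). \tag{3.5}$$

It remains to compare $U_N$ with $\Psi$. Let $\tau>0$, $L\in\mathcal L_N$ and $y=L^{-1}(\tau)>0$. Then

$$yL'\,\Psi'(\tau)\le\Psi(L(2y))-\Psi(L(y))\le\Psi(\Phi_N(2y))\le Q(2y)=\int_0^{2y}Q'\le2yQ'(y).$$

The first inequality uses convexity of $\Psi$. The second uses that $\Psi$ is nonnegative and nondecreasing. The last uses concavity of $Q'$. It follows that $\Psi'\le u_N$, so $V_{x_N}(\Psi)\le V_{x_N}(U_N)$ by Lemma 2.4(i). Together with (3.5), this proves the theorem. □

We now specialize to the objective gap. Fix a schedule and $\Delta,D>0$. Let $W_N(\Delta,D)$ be the supremum of $f(x_N)-f^*$ over all dimensions, all problems (1.1), and all $x_0$ with $f(x_0)-f^*\le\Delta$ and $\operatorname{dist}(x_0,S)\le D$. We compare it with the scalar quantity

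$$B_N(\Delta,D)=\inf\big\{\theta\Delta+CD^2:\ \theta,C\ge0,\ \ \Phi_N(\tau)\le\theta\tau+C\tau^2\ \text{ for all }\tau\ge0\big\}. \tag{3.6}$$

**Theorem 3.3** (Lower and upper bounds for every schedule)**.** *For every schedule with $\lambda_k>0$ and $\gamma_k\in(0,1]$,*

$$B_N(\Delta,D)\le W_N(\Delta,D)\le2B_N(\Delta,D).$$

*The lower bound already holds for the functions $c_1|u|+c_2|v|$ on $\mathbb R^2$.*

*Proof.* The upper bound is Theorem 3.2 with the symbols $\tau$ and $\theta\tau+C\tau^2$.

For the lower bound, let $\varphi(\tau)=\Phi_N(\tau)/\tau\in[0,1]$, and let $\hat\varphi$ be its least concave majorant on $(0,\infty)$. Every affine majorant $\theta+C\tau$ of $\varphi$ has $\theta,C\ge0$. Hence $B_N(\Delta,D)=\Delta\,\hat\varphi(D^2/\Delta)$. By Carathéodory's theorem [12, Corollary 17.1.5], $\hat\varphi(D^2/\Delta)$ is the supremum of $w_1\varphi(\tau_1)+w_2\varphi(\tau_2)$ over

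$$w_i,\tau_i>0,\qquad w_1+w_2=1,\qquad w_1\tau_1+w_2\tau_2=D^2/\Delta .$$

Given such numbers, set

$$c_i=\sqrt{\Delta w_i/\tau_i},\qquad f(u,v)=c_1|u|+c_2|v|,\qquad x_0=(c_1\tau_1,c_2\tau_2).$$

Then $f(x_0)=\Delta$ and $\|x_0\|=D$. The iteration acts on each coordinate separately, so $x_N=(c_1\Phi_N(\tau_1),c_2\Phi_N(\tau_2))$. Thus $f(x_N)=\Delta\,(w_1\varphi(\tau_1)+w_2\varphi(\tau_2))$. □

The next example shows that the constant $2$ is optimal in both theorems.

**Theorem 3.4** (Sharpness of the factor $2$)**.** *Let $N\ge1$, $0<\delta\le1/2$ and $C=1/(4(1-\delta))$. Consider the schedule*

$$\lambda_k=\delta^{2k}\quad(0\le k<N),\qquad \gamma_0=\dots=\gamma_{N-2}=1-\delta,\qquad\gamma_{N-1}=1.$$

*For $f=|\cdot|$, the estimate $f(x_N)-f^*\le C\operatorname{dist}^2(x_0,S)$ holds for all $x_0$. However, there are a convex piecewise linear function $f$ on $\mathbb R$ and a point $x_0\notin S$ such that*

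$$f(x_N)-f^*=(1-\delta)\frac{2N}{N+1}\cdot C\operatorname{dist}^2(x_0,S). \tag{3.7}$$

*Consequently, no constant smaller than $2$ is valid for all $N$ in Theorem 3.2 or Theorem 3.3.*

*Proof.* Let $\Gamma_k$ be the map obtained by applying steps $k,\dots,N-1$ to $|\cdot|$. We show by backward induction that $\Gamma_k(\tau)\le C\tau^2/\lambda_k$. For the last step, $(\tau-\lambda_{N-1})_+\le\tau^2/(4\lambda_{N-1})$. Let $k<N-1$. If $\tau\le\lambda_k$, then

$$\Gamma_k(\tau)=\Gamma_{k+1}(\delta\tau)\le C\delta^2\tau^2/\lambda_{k+1}=C\tau^2/\lambda_k .$$

If $\tau>\lambda_k$, then $\Gamma_k(\tau)\le\tau-h_k\le\tau^2/(4h_k)=C\tau^2/\lambda_k$. Taking $k=0$ gives $\Phi_N(\tau)\le C\tau^2$, which is the first assertion. It also gives $B_N(\Delta,D)\le CD^2$ for all $\Delta$.

For the example, put $p_{-1}=0$ and

$$p_k=1+\delta+\dots+\delta^k,\qquad c_k=(N-k)\delta^{-k}\qquad(0\le k<N).$$

Let $f$ be the continuous even function with $f(0)=0$, slope $c_k$ on $[p_{k-1},p_k]$, and slope $c_{N-1}$ beyond $p_{N-1}$. Since $\delta\le1/2$, the slopes are nondecreasing. Hence $f$ is convex and $S=\{0\}$.

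Start at $x_0=N+1$. We claim that

$$x_k=p_k+(N-k)\delta^k=p_k+\lambda_kc_k\qquad(0\le k<N).$$

This holds for $k=0$. If it holds for $k$, then $J_{\lambda_k}x_k=p_k$, because $c_k\in\partial f(p_k)$. For $k<N-1$, it follows that

$$x_{k+1}=p_k+(N-k)\delta^{k+1}=p_{k+1}+(N-k-1)\delta^{k+1},$$

which proves the claim. The last step gives $x_N=p_{N-1}$, and so

$$f(x_N)=\sum_{k<N}c_k\delta^k=\frac{N(N+1)}2 .$$

This is (3.7). Letting $\delta\downarrow0$ and $N\to\infty$ proves the final assertion. □

**Remark 3.5.** The order of the steps matters. For $N=2$, the schedule above has $W_2(\Delta,D)\le2CD^2\le D^2$ for all $\Delta$. If its two steps are exchanged, then $\Phi_2(\tau)\ge\delta(\tau-\delta^2)$. The function $f(x)=D|x|/(2\delta^2)$ with $x_0=D$ then gives $f(x_2)\ge D^2/(4\delta)$. Thus no expression in $\Delta$, $D$, $T_N$, $\max_k\lambda_k$ and $\prod_k(1-\gamma_k)$ can describe $W_N$ within a universal factor.

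Theorem 3.3 also identifies the exact condition for convergence when the proximal parameters may be unbounded.

**Corollary 3.6.** *For a schedule with $\gamma_k\in(0,1]$, we have $f(x_k)\to f^*$ for every problem (1.1) and every $x_0\in\operatorname{dom}f$ if and only if $\sum_k\gamma_k\min\{1,\lambda_k\}=\infty$. In that case $W_k(\Delta,D)\to0$.*

*Proof.* Suppose that the series diverges, and fix $r>0$. Since

$$\Phi_k(r)-\Phi_{k+1}(r)=\gamma_k\min\{\Phi_k(r),\lambda_k\},$$

the sequence $\Phi_k(r)$ decreases to $0$. Convexity on $[0,r]$ and the bound $\Phi_k(\tau)\le\tau$ on $[r,\infty)$ give $\Phi_k(\tau)\le\Phi_k(r)\tau/r+\tau^2/r$. Hence $\limsup_kW_k\le2D^2/r$, and $r$ is arbitrary.

If the series converges, take $f(x)=x^2/2$ and $x_0=1$. Then $x_k=\prod_{j<k}\big(1-\gamma_j\lambda_j/(1+\lambda_j)\big)$ has a positive limit. □

We now return to the hypothesis $\lambda_k\le\tilde\lambda$ of [17]. For bounds that depend on the schedule only through $\tilde\lambda$ and $T_N$, the optimal one can be found exactly. The proof uses a potential that contains an envelope with a varying parameter. Related potentials appear in [10].

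**Theorem 3.7** (Optimal sublinear convergence rate)**.** *Let $\lambda_k\le\tilde\lambda$, $\gamma_k\in(0,1]$, $N\ge1$ and $T=T_N$. Then*

$$W_N(\Delta,D)\le\min_{e^{-T/\tilde\lambda}\le\theta\le1}\Big\{\theta\Delta+\frac{(1-\theta)^2}{4T}D^2\Big\}. \tag{3.8}$$

*For all $\Delta,D,T,\tilde\lambda>0$, the right-hand side equals the supremum of $W_N(\Delta,D)$ over all $N$ and all such schedules with $T_N=T$.*

*Proof.* Replacing $(f,\lambda_k)$ by $(\tilde\lambda f,\lambda_k/\tilde\lambda)$ leaves the iterates unchanged, so we assume $\tilde\lambda=1$. By continuity, it suffices to treat $e^{-T}\le\theta<1$. Write $\theta=e^{-cT}$ with $0<c\le1$.

(i) We first construct the potential. Put

$$s_k=T-T_k,\qquad\beta_k=e^{-cs_k},\qquad b=T\coth(cT/2),\qquad r_k=b+s_k .$$

The function $s\mapsto s\coth(cs/2)$ increases from $2/c$. Hence $b>\max\{2,T\}$ and $(1-\beta_k)r_k\ge2s_k$, with equality for $k=0$ and $k=N$. Moreover,

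$$\beta_k\ge(1-h_k)\beta_{k+1}. \tag{3.9}$$

Let $t_0=1$ and $t_{k+1}=1-h_k\in[0,1)$, and define

$$\eta_k=\frac{(1-\beta_k)r_k-2s_k}{r_k-t_k},\qquad\alpha_k=\frac{1-\beta_k-\eta_k}{2r_k}=\frac{2s_k-(1-\beta_k)t_k}{2r_k(r_k-t_k)}.$$

We have $\eta_k\ge0$, and $\alpha_k\ge0$ because $1-\beta_k\le s_k$. Thus $U_k=\beta_k\tau+\eta_kH_{t_k}+\alpha_k\tau^2$ belongs to $\mathcal K$. Since $r_0=2T/(1-\theta)$,

$$U_0=\theta\tau+\frac{(1-\theta)^2}{4T}\tau^2,\qquad U_N=\tau. \tag{3.10}$$

The identities $\beta_k+\eta_k=1-2\alpha_kr_k$ and $\alpha_kr_k^2-s_k=-\eta_kt_k/2$ give

$$U_k(\tau)=\tau-s_k+\alpha_k(\tau-r_k)^2\qquad(\tau\ge t_k). \tag{3.11}$$

(ii) Next we show that $\alpha_{k+1}\le\alpha_k$. Let $y=2s_k-1+\beta_k$, so that $y\le2s_k\le r_k$. Then

$$\alpha_{k+1}\le\frac{y-h_k}{2(r_k-h_k)(r_k-1)}\le\frac{y}{2r_k(r_k-1)}\le\alpha_k .$$

The first inequality uses (3.9) and $r_{k+1}-t_{k+1}=r_k-1$. The second uses $y\le r_k$. The third holds because replacing $t_k$ by $1$ can only increase $\eta_k$.

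(iii) Let $R=U_k-U_{k+1}\circ\phi_{1,h_k}$. By (3.11),

$$R(\tau)=(\alpha_k-\alpha_{k+1})(\tau-r_k)^2\qquad(\tau\ge1).$$

For $0<\tau\le1$, we have $\phi_{1,h_k}(\tau)=t_{k+1}\tau$ and $H_{t_{k+1}}(t_{k+1}\tau)=t_{k+1}\tau^2/2$. Therefore

$$\frac{R(\tau)}{\tau^2}=\frac{\beta_k-(1-h_k)\beta_{k+1}}{\tau}+\eta_k\frac{H_{t_k}(\tau)}{\tau^2}+\text{const},$$

which is nonincreasing by (3.9). So Lemma 2.4(ii) applies with $r=r_k$. Combining it with Lemma 3.1 for $\Lambda=1$ gives $V_{x_{k+1}}(U_{k+1})\le V_{x_k}(U_k)$. In view of (3.10), this proves (3.8).

(iv) For optimality, take $N\ge T$, $\lambda_k=1$ and $\gamma_k=T/N$. Let $\pi_N=(1-T/N)^N$. By (3.1), $\Phi_N(\tau)\ge\max\{\pi_N\tau,\tau-T\}$. Every pair $(\theta,C)$ admissible in (3.6) therefore satisfies $\theta\ge\pi_N$ and $C\ge(1-\theta)_+^2/(4T)$. By Theorem 3.3,

$$W_N(\Delta,D)\ge\min_{\pi_N\le\theta\le1}\Big\{\theta\Delta+\frac{(1-\theta)^2}{4T}D^2\Big\}.$$

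Since $\pi_N\to e^{-T}$, the last assertion follows. □

**Remark 3.8.** The choice $\theta=\tilde\lambda/(\tilde\lambda+T)$ in (3.8) recovers the coefficient of $\Delta$ in (1.4), with less than half its coefficient of $D^2$. The choice $\theta=e^{-T/\tilde\lambda}$ shows that the influence of the initial gap decays exponentially. In particular, $x_k\in[f\le f^*+\nu]$ as soon as

$$T_k\ge\max\Big\{\frac{D^2}{2\nu},\ \tilde\lambda\log\frac{2\Delta}\nu\Big\}.$$

The entry time in [17, Theorem 3.3] corresponds to $T_k\ge D^2/(2\nu)+\tilde\lambda(\Delta/\nu-1)$.

Inside the sublevel set, [17, Theorem 3.3] gives the factor $1-\mu_ph_k/(2+\mu_p\lambda_k)$ per step under (PL). In terms of $\tilde\lambda$, this is decay like $e^{-mT_k}$ with $m=\mu_p/(2+\mu_p\tilde\lambda)$. We close by finding the best exponent of this kind. The monotonicity in $t$ used below comes from [2]. For a fixed proximal parameter, a contraction of the envelope like (3.12) also follows from the gradient descent rate in [4].

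**Theorem 3.9** (Optimal linear convergence exponent)**.** *Let $\lambda_k\le\tilde\lambda$ and $\gamma_k\in(0,1]$. Suppose that (PL) holds on $[f\le f^*+\nu]$ and that $x_0$ lies in this set. With $m=\mu_p/(2+\mu_p\tilde\lambda)$ and $\kappa=\min\{1/\tilde\lambda,\,2m\}$,*

$$f(x_k)-f^*\le\big(1+eT_k/\tilde\lambda\big)\,e^{-\kappa T_k}\,(f(x_0)-f^*).$$

*For every $\kappa'>\kappa$, there is an instance satisfying these hypotheses for which $e^{\kappa'T_k}(f(x_k)-f^*)\to\infty$.*

*Proof.* Rescale so that $\tilde\lambda=1$. By convexity and Lemma 2.3, all the points $x_k$ and $J_tx_k$ lie in the sublevel set. Hence $\mu_pP_x\le a_x$ for each iterate $x$. By (2.1),

$$P_x(1)\le(1-m)f_1(x),\qquad\frac d{dt}\big[(2+\mu_pt)f_t(x)\big]=\mu_pP_x(t)-a_x(t)\le0 .$$

Using these facts, Lemma 3.1 with $\Lambda=1$, and (3.3) for $\phi_{1,h_k}$, we obtain

$$\begin{aligned}f_1(x_{k+1})&\le(1-mh_k)\,f_{1-h_k}(x_{k+1})\\&\le(1-mh_k)\big[(1-h_k)f_1(x_k)+h_kP_{x_k}(1)\big]\le(1-mh_k)^2f_1(x_k).\end{aligned} \tag{3.12}$$

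Thus $P_{x_k}(1)\le f_1(x_k)\le e^{-\kappa T_k}f(x_0)$. Lemma 3.1 with $\Psi=H_0$ and $\Lambda=1$ gives $f(x_{k+1})\le(1-h_k)f(x_k)+h_kP_{x_k}(1)$. Since $\kappa\le1$ and $h_k\le1$,

$$e^{\kappa T_{k+1}}f(x_{k+1})\le e^{\kappa T_k}f(x_k)+e\,h_kf(x_0).$$

Summing over $k$ proves the bound.

For sharpness, take $\lambda_k=1$, $\gamma_k=\gamma<1$ and a small $x_0\in(0,1]$, so that $T_k=k\gamma$. The functions $\mu_px^2/4$ and $|x|+\mu_px^2/4$ both satisfy (PL) on $\mathbb R$. The first gives $f(x_k)=(1-m\gamma)^{2k}f(x_0)$, and the second gives $f(x_k)\ge(1-\gamma)^kx_0$. As $\gamma\downarrow0$, the corresponding exponents tend to $2m$ and to $1$. □

## 4. Conclusion

For relaxation parameters in $(0,1]$ and arbitrary proximal parameters, the behavior of the GPPA on $|x|$ determines its worst-case objective gap on convex problems within a factor $2$, and this factor is optimal. For bounded proximal parameters, (3.8) is the best possible form of the sublinear bound in [17]. Under (PL), the best uniform exponent is $\min\{1/\tilde\lambda,\,2\mu_p/(2+\mu_p\tilde\lambda)\}$.

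For a fixed number of steps $N$, our results place the best comparison constant between $2N/(N+1)$ and $2$. We have not determined it. Over-relaxation, and the distance factors of [17] under the error bound and quadratic growth conditions, are not treated here.

## References

[1] M. Burger, G. Gilboa, M. Moeller, L. Eckardt, and D. Cremers. Spectral decompositions using one-homogeneous functionals. *SIAM Journal on Imaging Sciences*, 9(3):1374–1408, 2016.

[2] Y. Chen, S. Chewi, A. Salim, and A. Wibisono. Improved analysis for a proximal algorithm for sampling. In *Proceedings of the Thirty Fifth Conference on Learning Theory*, pages 2984–3014, 2022.

[3] S. Chikhi. Last-iterate performance of gradient descent and relaxed proximal point via s-composability. *arXiv:2609.13765*, 2026.

[4] D. Cortild and L. Ketels. Exact worst-case rates for (proximal) gradient descent under a Polyak–Łojasiewicz inequality. *arXiv:2612.26582*, 2026.

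[5] J. Eckstein and D. P. Bertsekas. On the Douglas–Rachford splitting method and the proximal point algorithm for maximal monotone operators. *Mathematical Programming*, 55:293–318, 1992.

[6] E. G. Gol'shtein and N. V. Tret'yakov. Modified Lagrangians in convex programming and their generalizations. In *Point-to-Set Maps and Mathematical Programming*, pages 86–97. Springer, 1979.

[7] G. Gu and J. Yang. On the optimal linear convergence factor of the relaxed proximal point algorithm for monotone inclusion problems. *arXiv:1905.04537*, 2019.

[8] O. Güler. On the convergence of the proximal point algorithm for convex minimization. *SIAM Journal on Control and Optimization*, 29(2):403–419, 1991.

[9] F.-Y. Liao, L. Ding, and Y. Zheng. Error bounds, PL condition, and quadratic growth for weakly convex functions, and linear convergences of proximal point methods. *Proceedings of Machine Learning Research*, 242:993–1005, 2024.

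[10] K. Liu and J. Hu. Sharp last-iterate objective bounds for Douglas–Rachford splitting. *arXiv:2612.01305*, 2026.

[11] B. Martinet. Régularisation d'inéquations variationnelles par approximations successives. *Revue Française d'Informatique et de Recherche Opérationnelle*, 4(R3):154–158, 1970.

[12] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[13] R. T. Rockafellar. Monotone operators and the proximal point algorithm. *SIAM Journal on Control and Optimization*, 14(5):877–898, 1976.

[14] M. Tao and X. Yuan. On the optimal linear convergence rate of a generalized proximal point algorithm. *Journal of Scientific Computing*, 74:826–850, 2018.

[15] A. B. Taylor, J. M. Hendrickx, and F. Glineur. Exact worst-case performance of first-order methods for composite convex optimization. *SIAM Journal on Optimization*, 27(3):1283–1313, 2017.

[16] B. Wang, S. Ma, J. Yang, and D. Zhou. Relaxed proximal point algorithm: tight complexity bounds and acceleration without momentum. *INFORMS Journal on Optimization*, 8:141–162, 2026.

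[17] N. Xian and K. Guo. On the linear convergence rate of the generalized proximal point algorithm. *Fixed Point Methods and Optimization*, 2(2):158–166, 2025.
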